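# Exact neighborhood sizes for linear interpolation from nearest neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear interpolation with maximum entropy (LIME) tries to write a test point as a convex combination of its $k$ nearest neighbors. This is possible only if the neighbors enclose the point. We determine how fast $k=k_n$ must grow with the sample size $n$ for enclosure to hold ultimately with probability one. For every density on $\mathbb R^d$, however rough, a nondecreasing sequence suffices if and only if $\sum k_n^d2^{-k_n}/n<\infty$, so the threshold is near $\log_2\ln n$. Without a density the requirement changes order. For $d-1<s<d$, a sequence suffices for all distributions absolutely continuous with respect to $s$-dimensional Hausdorff measure if and only if $\liminf k_n/n^\gamma>0$, where $\gamma=(d-1)(d-s)/((d+1)s-d(d-1))$. For Ahlfors regular distributions we obtain a third exact criterion, with threshold at a power of $\ln n$.

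**Index Terms**

nonparametric statistics, nearest neighbors, linear interpolation, convex hull, Hausdorff measure

## I. THE ENCLOSURE PROBLEM

Let a test vector $X$ and training vectors $X_1,X_2,\dots$ be drawn independently from a distribution $\mu$ on $\mathbb R^d$, $d\ge2$. Given integers $1\le k_n\le n$, let $J_n$ index the $k_n$ Euclidean nearest neighbors of $X$ among $X_1,\dots,X_n$. The linear interpolation equations are

$$\sum_{i\in J_n}w_iX_i=X,\qquad \sum_{i\in J_n}w_i=1,\qquad w_i\ge0. \tag{1}$$

Weights that solve (1) give a regression estimate with no first-order bias. Let $F_n$ be the event, called a *failure*, that (1) has no solution, so that $X$ is outside the convex hull of its neighbors. Call $(k_n)$ *enclosing* for $\mu$ if, with probability one, only finitely many failures occur. We ask which sequences are enclosing in three situations:

- $\mu$ has a density, about which nothing else is known.
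- $\mu$ is known only to have dimension at least $s$.
- $\mu$ has dimension $s$ at every location and scale.

Gupta, Gray, and Olshen [1] based their LIME algorithm on (1). In support of it they proved that $(k_n)$ is enclosing if $k_n/\ln n\to\infty$ and $k_n/n\to0$, provided that $\mu$ has a density whose support has a Lebesgue null boundary. We know of no sharper almost sure statement. Gupta, Garcia, and Chin [2] later proposed adding neighbors until the test point is enclosed, and studied the expected number needed.

More is known for a single sample. Wendel [3] computed the probability that $k$ independent points, distributed symmetrically about $x$, do not contain $x$ in their convex hull. Wagner and Welzl [4] showed that symmetry is the most favorable case. For independent draws $Z_i$ from any density,

$$P(x\notin\operatorname{conv}\{Z_1,\dots,Z_k\})\ \ge\ 2^{1-k}\sum_{i=0}^{d-1}\binom{k-1}{i}. \tag{2}$$

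In the other direction, Hayakawa, Lyons, and Oberhauser [5] proved that if every closed halfspace containing $x$ has probability at least $a>0$, then the hull of $\lfloor(3d+1)/a\rfloor$ draws contains $x$ with probability at least $1/2$.

An iterated logarithm is to be expected in the first situation. It appears in Devroye's conditions for strong pointwise consistency of nearest neighbor regression [6] and in strong laws for order statistics [7]. What is less expected is that one exact test serves for all densities. The other two situations are of interest because low intrinsic dimension is known to help ordinary nearest neighbor regression [8]. We show that for interpolation it can raise the number of neighbors needed from $\ln\ln n$ to a power of $n$.

Sections II–IV give a necessary and sufficient condition in each situation. The proofs are in the appendix.

## II. DISTRIBUTIONS WITH A DENSITY

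*Theorem 1 (Test for densities):* Let $\mu$ have a density, and let $(k_n)$ be nondecreasing. Then $P(F_n\text{ infinitely often})$ is $0$ or $1$ according as

$$\sum_{n}\frac{k_n^{\,d}}{n\,2^{k_n}} \tag{3}$$

converges or diverges.

For example, $k_n=\lceil\log_2\ln n+c\log_2\ln\ln n\rceil$ is enclosing if and only if $c>d+1$. The dimension enters only in the second term. Adding neighbors cannot cause a failure, so Theorem 1 contains the result of [1].

### A. Balance at a Typical Point

Write $B(x,r)$ for a closed ball. For fixed $x$ and $0<u<1$, let $B_u$ be the smallest closed ball centered at $x$ with mass $u$. Define its *imbalance* by

$$\Delta(u)=\sup_H\frac{\mu(B_u\cap H)}{u}-\frac12,$$

where $H$ ranges over halfspaces with $x$ on the boundary. The Lebesgue differentiation theorem gives $\Delta(u)\to0$ at $\mu$-almost every $x$, but gives no rate. This is not enough for Theorem 1, because $(1/2+\Delta)^k$ is comparable to $2^{-k}$ only when $\Delta=O(1/k)$. We instead count the scales at which the imbalance is large.

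By a *grid cube* we mean a set $2^{-l}([0,1)^d+z+(-1)^l\tau)$, with integer $l\ge0$, $z\in\mathbb Z^d$, and $\tau\in\{0,1/3\}^d$. Each $\tau$ gives a nested dyadic grid. Let $|R|$ denote volume. For $L\ge1$, call a grid cube $R$ of positive mass *$L$-uneven* if one of its $2^{Ld}$ descendants $Q$, $L$ generations down, satisfies

$$\left|2^{Ld}\mu(Q)/\mu(R)-1\right|>2^{-L}.$$

*Lemma 1 (Uneven cubes):* Let $\mu$ be any distribution, $W$ a bounded set, and $0<\alpha<1$. The sum of $\mu(R)^{1-\alpha}|R|^\alpha$ over the $L$-uneven cubes meeting $W$ is at most $CL2^{(d+2)L}$, where $C$ does not depend on $L$.

The proof uses the decrease of such sums under subdivision, a device familiar from Bourgain's work on harmonic measure [9].

*Lemma 2 (Few unbalanced scales):* Let $\mu$ have a density. For $\mu$-almost every $x$ there is $C_x<\infty$ such that

$$\int_0^1 1(\Delta(u)>\epsilon)\,\frac{du}{u}\le C_x\,\epsilon^{-d-3}\qquad\text{for all }0<\epsilon\le1 .$$

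## III. DISTRIBUTIONS OF FRACTIONAL DIMENSION

Let $\mathcal M_s$ be the class of distributions that vanish on every set of zero $s$-dimensional Hausdorff measure. It contains every $\mu$ satisfying $\mu(B(x,r))\le Ar^s$ for all $x$ and $r$. The class $\mathcal M_d$ is that of Theorem 1. If $s\le d-1$, then $\mathcal M_s$ contains the uniform distribution on a sphere, for which no sequence is enclosing. The next theorem settles the remaining range.

*Theorem 2 (Test for dimension $s$):* Let $d-1<s<d$ and

$$\gamma=\frac{(d-1)(d-s)}{(d+1)s-d(d-1)}. \tag{4}$$

A sequence $(k_n)$ is enclosing for every $\mu\in\mathcal M_s$ if and only if

$$\liminf_{n\to\infty}k_n/n^\gamma>0 .$$

If the lower limit is zero, there is a compactly supported $\mu$ with $\mu(B(x,r))\le Cr^s$ for which $\limsup P(F_n)=1$.

The exponent increases from $0$ to $1$ as $s$ decreases from $d$ to $d-1$. No logarithmic factor appears, and the critical power suffices with any positive constant. Over this class, enclosure in probability and almost sure enclosure require the same number of neighbors.

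The extremal distributions explain (4). Divide the mass into about $n/k$ separated clusters of radius about $(k/n)^{1/d}$, and press each cluster into a spherical shell of relative thickness $k^{-2/(d-1)}$. A typical point is then likely to be a vertex of its own neighborhood. Such shells are compatible with dimension $s$ up to $k\approx n^\gamma$.

### A. Vertices of a Local Sample

To show that no distribution is worse, we bound the probability of being a vertex within one cell. Put

$$\sigma=s-\frac{d-1}{2},\qquad \theta=\frac{s-d+1}{\sigma}\in(0,1). \tag{5}$$

*Lemma 3 (Vertex probability):* Let $d-1<s\le d$. Let $Q$ be a Borel set of diameter at most $r$, with $\mu(Q\cap B(y,\rho))\le A\rho^s$ for all $y$ and $\rho$. Then

$$P\big(X\in Q,\ X\notin\operatorname{conv}(Q\cap\{X_1,\dots,X_N\})\big)\le C N^{-\theta}(Ar^s)^{1-\theta},$$

where $C$ depends only on $d$ and $s$.

The proof follows the "wet part" approach of Bárány and Larman [10], which was extended to general measures in [11]. The exponent agrees with the one Affentranger [12] found for densities proportional to $(1-\|x\|^2)^{s-d}$.

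## IV. REGULAR DISTRIBUTIONS

The shells above look $d$-dimensional at some scales and $(d-1)$-dimensional at others. Call $\mu$ *$s$-regular* (Ahlfors regular) if, for some $A\ge1$,

$$A^{-1}r^s\le\mu(B(x,r))\le Ar^s$$

for all $x$ in its support and all $0<r\le1$.

*Theorem 3 (Test for regular distributions):* Let $d-1<s<d$, and let $(k_n)$ be nondecreasing. Then $(k_n)$ is enclosing for every $s$-regular distribution if and only if

$$\sum_n\frac1{n\,k_n^{\theta}}<\infty . \tag{6}$$

There is a single $s$-regular distribution for which every nondecreasing sequence violating (6) fails infinitely often with probability one.

Thus $k_n=\lceil(\ln n)^c\rceil$ suffices if and only if $c>1/\theta$. Since $1/\theta>(d+1)/2$, the condition $k_n/\ln n\to\infty$ of [1] does not extend to regular distributions of any dimension below $d$.

| Distributions | Critical size of $k_n$ | Example: $d=2$, $s=3/2$ |
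|---|---|---|
| Any density | $\log_2\ln n+(d+1)\log_2\ln\ln n$ | $\log_2\ln n+3\log_2\ln\ln n$ |
| All $s$-regular | $(\ln n)^{1/\theta}$ | $(\ln n)^2$ |
| All of $\mathcal M_s$ | $n^\gamma$ | $n^{1/5}$ |

TABLE I. NUMBER OF NEIGHBORS NEEDED FOR ENCLOSURE

## V. DISCUSSION

When the features have a density, the interpolation equations become solvable with very few neighbors, and the smoothness of the density plays no role. That conclusion does not survive an arbitrarily small loss of dimension. The results concern solvability of (1), so they apply whether a solution is selected by maximum entropy or by another principle.

Several questions remain. The dimension $d$ is fixed throughout, and Theorem 1 does not bound the time of the last failure. We have also not measured how far a test point lies from the hull when enclosure fails. That distance determines the first-order bias that LIME must then accept.

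## APPENDIX

Write $P_x$ for probability given $X=x$. Positive constants $c,C$ may change from line to line. All distributions considered in the proofs of the theorems vanish on spheres and hyperplanes, so ties have probability zero. The Hewitt–Savage law then gives $P_x(F_n\text{ i.o.})\in\{0,1\}$. For a binomial variable $Z$ with mean $\lambda$ we use

$$P(Z\ge t)\le(e\lambda/t)^t,\qquad P(Z\le\lambda/2)\le e^{-\lambda/8}. \tag{7}$$

***Proof:* [Lemma 1 (Uneven cubes)]**

Put $\phi(R)=\mu(R)^{1-\alpha}|R|^\alpha$. Over the $L$th generation descendants of a cube $R$ of positive mass, the numbers $z_Q=2^{Ld}\mu(Q)/\mu(R)$ have mean one. Therefore

$$\phi(R)-\sum_Q\phi(Q)=\phi(R)\,2^{-Ld}\sum_Q\left[1+(1-\alpha)(z_Q-1)-z_Q^{1-\alpha}\right].$$

Each bracket is at least $c\min\{1,(z_Q-1)^2\}$. The difference is thus nonnegative, and it is at least $c2^{-(d+2)L}\phi(R)$ if $R$ is $L$-uneven.

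Fix a grid cube of side one, and let $\Phi_l$ be the sum of $\phi$ over its $l$th generation descendants. Then $0\le\Phi_l\le\Phi_0\le1$, so $\sum_l(\Phi_l-\Phi_{l+L})\le L$. This proves the bound within that cube. Only finitely many grid cubes of side one meet $W$. ∎

***Proof:* [Lemma 2 (Few unbalanced scales)]**

We first record a fact that does not require a density. Suppose $B_u$ has radius $r\le1/12$, and choose $\ell=2^{-l}$ with $6r<\ell\le12r$. In each coordinate, the endpoints of the two grids of mesh $\ell$ are at least $\ell/3>2r$ apart. Hence $B_u$ lies in a grid cube $R$ of side $\ell$. We claim that, with $C_0=C_0(d)$,

$$R\text{ not $L$-uneven}\quad\Longrightarrow\quad\Delta(u)\le C_02^{-L}. \tag{8}$$

Indeed, let $S$ be the ball or one of its halves. At most $C2^{L(d-1)}$ descendants meet $\partial S$, so $\mu(S)/\mu(R)=|S|/|R|+O(2^{-L})$. Since $|B_u|/|R|\ge c$ and $\Delta\le1/2$, (8) follows.

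Now let $\mu$ have density $f$. For bounded measurable $W$, Lemma 1 with $\alpha=1/2$ gives

$$\int_W\ \sum_{L\ge1}2^{-(d+3)L}\sum_{\substack{R\ni x\\ R\ L\text{-uneven}}}\left(\frac{\mu(R)}{|R|}\right)^{1/2}dx\le C\sum_L L2^{-L}<\infty .$$

Thus $\mu$-almost every $x$ is a Lebesgue point with $f(x)>0$ at which the integrand is finite. At such a point, $\mu(R)/|R|$ is bounded below over grid cubes containing $x$. So $x$ lies in at most $C_x2^{(d+3)L}$ cubes that are $L$-uneven.

Take the least $L\ge1$ with $C_02^{-L}\le\epsilon$. By (8), the radii $r\le1/12$ with imbalance above $\epsilon$ lie in at most $C_x\epsilon^{-d-3}$ intervals $[\ell/12,\ell/6)$. The ratio $\mu(B(x,r))/r^d$ is bounded above and below for $r\le1$, so each interval has bounded measure under $du/u$. Radii above $1/12$ contribute a constant. ∎

***Proof:* [Theorem 1 (Test for densities)]**

Fix a Lebesgue point $x$ with $f(x)>0$ at which Lemma 2 holds. Choose $u_0$ so that, for $u\le u_0$, we have $\Delta(u)\le1/4$ and each of the $2^d$ open orthants at $x$ holds a fraction at least $2^{-d-1}$ of the mass of $B_u$. A set with a point in every orthant contains $x$ in its convex hull.

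Let $E_n=F_n\cap\{n\in J_n\}$. For any event $G$ depending symmetrically on $X_1,\dots,X_n$,

$$P_x(E_n\cap G)=\frac{k_n}{n}P_x(F_n\cap G). \tag{9}$$

The variables $\mu(B(x,\|X_i-x\|))$ are independent and uniform. Let $V_{k,n}$ be the $(k+1)$st smallest of the first $n$. Given $V_{k,n}=u$, the $k$ nearest neighbors, listed in order of index, are independent draws from $\mu$ conditioned on $B_u$.

Finally, put $\kappa_n=\max\{1,\lceil\frac12\log_2\ln n\rceil\}$. The series (3) converges for the sequence $4\kappa_n$.

*Convergence.* Suppose (3) converges, so that $k_n\to\infty$. Replacing $k_n$ by $\min(k_n,4\kappa_n)$ preserves convergence and can only add failures. Write $k=k_n$ and $V=V_{k,n}$, with $n$ large.

Almost surely any $d$ of the vectors $X_i-x$ are linearly independent. On $F_n$, the cone generated by those with $i\in J_n$ has a facet. Hence some $d-1$ neighbors span, with $x$, a hyperplane that has all the other neighbors on one side. A union bound gives

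$$P_x(F_n\mid V)\le2k^{d-1}\left(\tfrac12+\Delta(V)\right)^{k-d+1},$$

and so

$$P_x(F_n)\le Ck^{d-1}2^{-k}+Ck^{d-1}(3/4)^kP_x(\Delta(V)>1/k)+P_x(V>u_0). \tag{10}$$

Multiply by $k/n$ and sum over $n$. The first term gives (3). The last is summable by (7). For the middle term, the densities of the order statistics satisfy, for each fixed $k$,

$$\sum_{n>k}\frac1nP_x(V_{k,n}\in du)=\sum_{n>k}\binom{n-1}{k}u^k(1-u)^{n-1-k}\,du=\frac{du}{u}.$$

Group the indices $n$ by the value of $k_n$ and apply Lemma 2. The middle terms sum to at most $C\sum_k k^{2d+3}(3/4)^k<\infty$. By (9), almost surely only finitely many $E_n$ occur.

We finish as in Barndorff-Nielsen's refinement of the Borel–Cantelli lemma [13]. If $n\notin J_n$, then $J_{n-1}\subset J_n$, so $F_n\setminus E_n\subset F_{n-1}$. Infinitely many failures would therefore force failure at all large $n$. That event has probability at most $\liminf P_x(F_n)$, which is zero by (10).

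*Divergence.* Suppose (3) diverges. We may assume $\kappa_n\le k_n\le4\kappa_n$, by two replacements.

First replace $k_n$ by $\max(k_n,\kappa_n)$, which can only remove failures. If this changes infinitely many terms, then at each changed index the new partial sum of (3) is at least $2^{-\kappa_n}\ln n\to\infty$. So the series still diverges.

Next take the minimum with $4\kappa_n$. This preserves divergence, because $k^d2^{-k}$ is eventually decreasing. It adds only finitely many failures, by the convergence half.

Assume, for a contradiction, that $P_x(F_n\text{ i.o.})=0$. We show that an event $E_n$ then has a fixed chance of being among the last few. Fix a large $n$ and write $k=k_n$, $M=16^kn$, and $a=1/400$. Define the balls

$$B^{\rm in}=B_{8^{-k}/n},\qquad B^{(j)}=B_{ak/(2^jn)},\qquad B^{\rm out}=B_{20k/n}.$$

The bounds on the sequence imply $k_{2n}\le5k$ and $k_{2^{j+1}M}\le5k+2j$ for all $j\ge0$.

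Let $G_n$ be the event that, among $X_1,\dots,X_n$, none lies in $B^{\rm in}$, fewer than $k/2$ lie in $B^{(0)}$, and at least $5k$ lie in $B^{\rm out}$. A union bound and (7) give $P_x(G_n^c)\le3\cdot8^{-k}$. Applying (2) conditionally on $V_{k,n}$, and then (9), yields

$$P_x(E_n\cap G_n)\ge c\,k^d2^{-k}/n. \tag{11}$$

Let $T_n$ be the intersection of the following three events, which depend only on $X_{n+1},X_{n+2},\dots$.

(a) The first $2^d$ of these points to fall in $B^{\rm out}$ fall in $B^{(0)}$, one in each orthant.

(b) For $0\le j<4k$, fewer than $k/2$ of $X_{n+1},\dots,X_{2^{j+1}n}$ lie in $B^{(j)}$. For $1\le j<4k$, every orthant of $B^{(j)}$ contains one of $X_{n+1},\dots,X_{2^jn}$.

(c) For every $m\ge M$, the $k_m$ nearest points to $x$ among $X_{n+1},\dots,X_m$ lie in $B^{\rm in}$ and enclose $x$.

Event (a) has probability at least $p=(2^{-d-1}a/20)^{2^d}$. Event (b) fails with probability at most

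$$4k\left[(4ea)^{k/2}+2^d\exp(-2^{-d-2}ak)\right]\to0 .$$

The first requirement of (c) holds if, for every $j\ge0$, at least $5k+2j$ of $X_{n+1},\dots,X_{2^jM}$ lie in $B^{\rm in}$. These counts have means at least $2^{j+k-1}$, so by (7) the requirement holds with probability tending to one. When it holds and none of $X_1,\dots,X_n$ lies in $B^{\rm in}$, the points in (c) are the true neighbors at time $m$. Hence (c) fails with probability at most

$$o(1)+8^{-k}+P_x\Big(\bigcup_{m\ge M}F_m\Big),$$

which tends to zero by our assumption. Thus $P_x(T_n)\ge p/2$ for large $n$.

Suppose $G_n\cap T_n$ occurs. For $j<4k$ and $2^jn\le m\le2^{j+1}n$, the ball $B^{(j)}$ contains fewer than $k\le k_m$ of the first $m$ points, so all of them are neighbors. By (b) and (c), no failure occurs at any $m\ge2n$. For $n<m\le2n$, the event $E_m$ requires $X_m\in B^{\rm out}$, and by (a) the first $2^d$ such arrivals enclose $x$. So at most $2^d$ of the events $E_m$ with $m>n$ occur.

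It follows that at most $2^d+1$ of the events $E_n\cap G_n\cap T_n$, for large $n$, can occur together. Their probabilities therefore have a finite sum. By independence and (11), each has probability at least $c\,k_n^d2^{-k_n}/n$, contradicting the divergence of (3). The zero-one law and integration over $x$ complete the proof. ∎

***Proof:* [Lemma 3 (Vertex probability)]**

Let $\nu$ be the restriction of $\mu$ to $Q$. Let $h(x)$ be the infimum of $\nu(H)$ over closed halfspaces containing $x$. For any Borel set $Q$,

$$P_x\big(x\notin\operatorname{conv}(Q\cap\{X_1,\dots,X_N\})\big)\le Ce^{-cNh(x)}. \tag{12}$$

To see this, assume $h(x)>0$ and put $q=\mu(Q)\ge h(x)$. Except with probability $e^{-Nq/8}$, at least $Nq/2$ points fall in $Q$. Divide them into groups of size $\lfloor(3d+1)q/h(x)\rfloor$. By the result of [5] stated in Section I, the groups independently enclose $x$ with probability at least $1/2$ each. This gives (12).

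Next we bound $\nu\{h\le t\}$. The set $\Gamma=\{h>t\}$ is convex and has diameter at most $r$. Rado's centerpoint theorem [14] states that every finite measure has a point such that each closed halfspace containing it carries at least $1/(d+1)$ of the total mass. Let $G$ be an open halfspace or all of $\mathbb R^d$. If $\nu(G)>(d+1)t$, a centerpoint of $\nu|_G$ lies in $G\cap\Gamma$. Consequently

$$G\cap\Gamma=\emptyset\quad\Longrightarrow\quad\nu(G)\le(d+1)t. \tag{13}$$

Suppose $\Gamma\ne\emptyset$, and let $0<\delta\le1$. By Dudley's theorem [15], a convex set of diameter at most $r$ is contained in an intersection of at most $C\delta^{-(d-1)/2}$ closed halfspaces that lies within distance $\delta r$ of it. Apply this to $\Gamma$. By (13), the mass outside the resulting polytope is at most $Ct\delta^{-(d-1)/2}$. The points of the polytope outside $\Gamma$ lie within $\delta r$ of $\partial\Gamma$, and are covered by $C\delta^{1-d}$ balls of radius $\delta r$. Hence

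$$\nu\{h\le t\}\le C\left(t\,\delta^{-(d-1)/2}+Ar^s\delta^{s-d+1}\right).$$

By (13) this also holds when $\Gamma=\emptyset$. For $t\le Ar^s$, choose $\delta^\sigma=t/(Ar^s)$ to obtain

$$\nu\{h\le t\}\le Ct^\theta(Ar^s)^{1-\theta}.$$

For larger $t$ the same bound follows from $\mu(Q)\le Ar^s$. Integrating (12) with respect to $\nu$ bounds the probability in the lemma by

$$C\int_0^\infty Ne^{-cNt}\,\nu\{h\le t\}\,dt\le CN^{-\theta}(Ar^s)^{1-\theta}. \qquad ∎$$

***Proof:* [Theorem 2 (Test for dimension $s$)]**

Put $\alpha=s(1-\theta)/d\in(0,1)$. From (4) and (5),

$$\theta=(1-\gamma)(1-\alpha),\qquad \frac{1-s/d}{\gamma}=1-\frac sd+\frac{2(s-d+1)}{d-1}. \tag{14}$$

*Sufficiency.* Let $\mu\in\mathcal M_s$ and $k_n\ge c_0n^\gamma$, with $0<c_0\le1$. For a finite measure, the set where $\limsup_{r\to0}\mu(B(x,r))/r^s=\infty$ has zero $s$-dimensional Hausdorff measure [16, Theorem 6.9]. It therefore suffices to fix $A$ and consider test points in

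$$W=\{x\in\operatorname{supp}\mu:\ \|x\|\le A,\ \mu(B(x,\rho))\le A\rho^s\text{ for all }\rho>0\}.$$

Note that $\mu(W\cap B(y,\rho))\le A(2\rho)^s$ for every $y$.

For $N=2^j$ put $u_j=c_0N^{\gamma-1}/12$. By (7) and the Borel–Cantelli lemma, for all large $j$ the ball $B_{u_j}$ about $X$ contains fewer than $c_0N^\gamma$ of the first $2N$ points. A failure at any $n\in[N,2N]$ then implies the event

$$F'_j=\{X\notin\operatorname{conv}(B_{u_j}\cap\{X_1,\dots,X_N\})\}.$$

For $X\in W$ the radius of $B_{u_j}$ tends to zero, so we may restrict $F_j'$ to the event that $X\in W$ and this radius is at most $1/12$. We show that the restricted events have summable probabilities.

At points where $\Delta(u_j)\le1/4$, (12) gives $P_x(F_j')\le Ce^{-cN^\gamma}$, which is summable.

For the remaining points, fix $L$ with $C_02^{-L}\le1/4$ and $12\sqrt d\,2^{-L}\le1$. By (8), $B_{u_j}$ lies in an $L$-uneven cube $R$ that meets $W$ and has $\mu(R)\ge u_j$. The $L$th generation descendant $Q$ of $R$ containing $X$ lies inside $B_{u_j}$. Thus $F_j'$ implies the event of Lemma 3 for the set $Q\cap W$.

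For a given $R$, these $2^{Ld}$ events have total probability at most

$$CN^{-\theta}|R|^\alpha\le Cu_j^{1-\alpha}|R|^\alpha,$$

by (14). The $u_j$ decrease geometrically. Summing over $j$ and over the $L$-uneven cubes meeting $W$ therefore gives

$$C\sum_R|R|^\alpha\sum_{j:\,u_j\le\mu(R)}u_j^{1-\alpha}\le C\sum_R\mu(R)^{1-\alpha}|R|^\alpha,$$

which is finite by Lemma 1. The Borel–Cantelli lemma proves sufficiency.

*Necessity.* Suppose $k_n/n^\gamma\to0$ along a subsequence. We construct nested finite families of disjoint closed balls. The balls of stage $t$ have a common radius $\ell_t$ and a common mass $\pi_t\le\ell_t^s$. Stage $0$ is the unit ball, with mass one.

Given stage $t-1$, take a large $n$ in the subsequence and put

$$K=\max(k_n,\lceil\ln n\rceil),\qquad b=\left\lfloor\frac{n\pi_{t-1}}{2K}\right\rfloor,\qquad \delta=(tK)^{-2/(d-1)}.$$

Inside each ball place $b$ disjoint balls of radius $5r$, where $r=c\,\ell_{t-1}b^{-1/d}$ and $c$ depends only on $d$. In each of these take the concentric sphere of radius $r$. Choose congruent maximal $\delta r$-separated subsets of the spheres. The balls of radius $\ell_t=\delta r/3$ about the chosen points form stage $t$, and they share the mass equally.

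Call the balls belonging to one sphere a *cluster*. A cluster has on the order of $\delta^{1-d}$ balls, and its mass is between $2K/n$ and $4K/n$. With $C_t$ independent of $n$, (14) gives

$$\frac{\pi_t}{\ell_t^s}\le C_t\left(\frac Kn\right)^{1-s/d}K^{2(s-d+1)/(d-1)}=C_t\left(\frac K{n^\gamma}\right)^{(1-s/d)/\gamma}.$$

Choose $n=n_t\ge t$ so large that this is at most one. The stages define a probability measure $\mu$.

We check its growth, with constants depending only on $d$. A ball of radius $\rho\in[r,\ell_{t-1}]$ meets at most $C(\rho/r)^d$ clusters, so its mass is at most $C\pi_{t-1}(\rho/\ell_{t-1})^d\le C\rho^s$. A ball of radius $\rho\in[\ell_t,r]$ meets at most $C(\rho/\ell_t)^{d-1}$ balls of stage $t$, so its mass is at most $C\pi_t(\rho/\ell_t)^{d-1}\le C\rho^s$. In particular $\mu\in\mathcal M_s$.

Fix $x$ in the support and let $n=n_t$. With probability at least $1-e^{-K/4}$, the cluster of $x$ contains at least $K$ training points. It then contains all the neighbors, because the distance between clusters exceeds their diameter.

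Place the origin at the center of this cluster, and let $H=\{y:\langle y-x,x\rangle\ge0\}$. A point $y$ of the cluster that lies in $H$ satisfies

$$\|y-x\|^2\le\|y\|^2-\|x\|^2\le2\delta r^2 .$$

So $H$ holds a fraction at most $C\delta^{(d-1)/2}=C/(tK)$ of the cluster's mass. With probability at least $1-C/t$, no training point of the cluster lies in $H$. When both events occur, $F_n$ occurs. Hence $P(F_{n_t})\to1$. ∎

***Proof:* [Theorem 3 (Test for regular distributions)]**

By monotonicity, (6) is equivalent to $\sum_jk_{2^j}^{-\theta}<\infty$.

*Sufficiency.* Put $N=2^j$, $k=k_N$, and $r=(k/(12AN))^{1/s}$. By regularity, the support can be partitioned into at most $Cr^{-s}$ Borel cells of diameter at most $r$. Except with probability $(e/6)^k$, fewer than $k$ of the first $2N$ points lie in $B(X,r)$. In that case, every point among the first $N$ in the cell of $X$ is a neighbor throughout $N\le n\le2N$. Lemma 3 gives

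$$P\Big(\bigcup_{N\le n\le2N}F_n\Big)\le(e/6)^k+Cr^{-s}N^{-\theta}r^{s(1-\theta)}\le Ck^{-\theta},$$

and the Borel–Cantelli lemma applies.

*Construction of the extremal distribution.* Take a Whitney decomposition of the open unit ball, that is, a decomposition into dyadic cubes with sides comparable to their distances from the unit sphere. At most $C(\rho/\ell)^{d-1}$ cubes of side $\ell$ lie within distance $\rho$ of a given point of the sphere. Since $s>d-1$, the sums of $\ell^s$ and of $\ell^s\ln(1/\ell)$ over all the cubes converge.

Divide each cube into $b^d$ equal subcubes. At the center of each subcube place a ball whose radius is $\lambda$ times the side of the subcube. The radii $r_i$ satisfy $\sum r_i^s=\lambda^sb^{d-s}\sum\ell^s$. Since $s<d$, we can choose $b$ and $\lambda\le1/8$ to make this sum one.

Let $\psi_i$ be the dilation and translation taking the closed unit ball onto the $i$th ball. Draw independent indices $i_1,i_2,\dots$ with probabilities $r_i^s$. Let $D_t$ be the image of the unit ball under $\psi_{i_1}\circ\dots\circ\psi_{i_t}$, and let $a_t$ be its radius, with $a_0=1$. Let $X$ be the common point of the $D_t$, and $\mu$ its distribution. The restriction of $\mu$ to $D_t$ is a scaled copy of $\mu$ of mass $a_t^s$. The rest of the support is at distance at least $3a_t$ from $D_t$.

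To verify regularity, take a point $x$ generated in this way and $0<\rho\le1$. Choose $t$ with $a_{t+1}<\rho\le a_t$. The ball $B(x,\rho)$ meets no mass outside $D_t$, so after rescaling we may take $t=0$. Then $x$ is within $C\rho$ of the unit sphere. Summing over dyadic $\ell$ gives

$$\mu(B(x,\rho))\le C\sum_{\ell\le C\rho}(\rho/\ell)^{d-1}\ell^s\le C\rho^s .$$

Also, $B(x,C\rho)$ contains a Whitney cube of side at least $c\rho$, which has mass at least $c\rho^s$. Such points $x$ are dense in the support, so $\mu$ is $s$-regular.

Two further estimates hold for $0<\delta\le1/2$.

(i) The shell $\{1-\delta\le\|y\|\le1\}$ contains at least $c\delta^{1-d}$ Whitney cubes of side comparable to $\delta$. So the first generation balls inside it have total mass at least $c\delta^{s-d+1}$.

(ii) For $x$ in that shell, the cap $\{y:\|y\|\le1,\ \langle y-x,x\rangle\ge0\}$ has height at most $\delta$ and radius at most $\sqrt{2\delta}$. It is covered by $C\delta^{-(d-1)/2}$ balls of radius $\delta$, so its mass is at most $C\delta^\sigma$.

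*Necessity.* Suppose (6) fails. Since $\sum r_i^s\ln(1/r_i)<\infty$, the strong law gives an integer $q\ge3$ such that, almost surely, $a_t^{-s}\le2^{(q-2)t}$ for all large $t$. Put $K_t=k_{2^{qt}}$. By monotonicity $\sum_tK_t^{-\theta}=\infty$. The sum still diverges over those $t$ with $K_t\le2^t$, and we consider only these.

Let $\delta_t=\eta K_t^{-1/\sigma}$ for a small constant $\eta>0$. Call $t$ *exposed* if the ball with index $i_{t+1}$ lies in the shell of thickness $\delta_t$. These events are independent, and by (i) their probabilities are at least $cK_t^{-\theta}$. Hence $\mu$-almost every $x$ has infinitely many exposed $t$.

Fix such an $x$, satisfying also the bound from the strong law, and a large exposed $t$. Put $n_t=\lceil16K_ta_t^{-s}\rceil$. Then $n_t\le2^{qt}$, so $k_{n_t}\le K_t$. By (7), with probability at least $3/4$ the ball $D_t$ contains at least $K_t$ of the first $n_t$ points, and hence all the neighbors. By (ii), the expected number of these $n_t$ points in the cap of $D_t$ at $x$ is at most $CK_t\delta_t^\sigma=C\eta^\sigma$. This is at most $1/4$ for small $\eta$.

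Therefore $P_x(F_{n_t})\ge1/2$ along a sequence $n_t\to\infty$. It follows that $P_x(F_n\text{ i.o.})\ge1/2$, and by the zero-one law this probability is one. ∎

## REFERENCES

[1] M. R. Gupta, R. M. Gray, and R. A. Olshen, "Nonparametric supervised learning by linear interpolation with maximum entropy," *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol. 28, pp. 766–781, 2006.

[2] M. R. Gupta, E. K. Garcia, and E. Chin, "Adaptive local linear regression with application to printer color management," *IEEE Trans. on Image Processing*, vol. 17, pp. 936–945, 2008.

[3] J. G. Wendel, "A problem in geometric probability," *Mathematica Scandinavica*, vol. 11, pp. 109–111, 1962.

[4] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete and Computational Geometry*, vol. 26, pp. 205–219, 2001.

[5] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probability Theory and Related Fields*, vol. 185, pp. 705–746, 2023.

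[6] L. Devroye, "Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 61, pp. 467–481, 1982.

[7] P. Deheuvels, "Strong laws for the k-th order statistic when k ≤ c log₂ n," *Probability Theory and Related Fields*, vol. 72, pp. 133–154, 1986.

[8] S. Kpotufe, "k-NN regression adapts to local intrinsic dimension," *Advances in Neural Information Processing Systems*, 2011.

[9] J. Bourgain, "On the Hausdorff dimension of harmonic measure in higher dimension," *Inventiones Mathematicae*, vol. 87, pp. 477–483, 1987.

[10] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, pp. 274–291, 1988.

[11] I. Bárány, M. Fradelizi, X. Goaoc, A. Hubard, and G. Rote, "Random polytopes and the wet part for arbitrary probability distributions," *Annales Henri Lebesgue*, vol. 3, pp. 701–715, 2020.

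[12] F. Affentranger, "The convex hull of random points with spherically symmetric distributions," *Rend. Sem. Mat. Univ. Politec. Torino*, vol. 49, pp. 359–383, 1991.

[13] O. Barndorff-Nielsen, "On the rate of growth of the partial maxima of a sequence of independent identically distributed random variables," *Mathematica Scandinavica*, vol. 9, pp. 383–394, 1961.

[14] R. Rado, "A theorem on general measure," *J. of the London Mathematical Society*, vol. 21, pp. 291–300, 1946.

[15] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. of Approximation Theory*, vol. 10, pp. 227–236, 1974.

[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge: Cambridge University Press, 1995.
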